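# Goal Regression under Bounded Subplan Length or Width: Tight Worst-Case Training Bounds for Goal-Independent Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalised planning (GP) seeks one program for a whole family of planning problems. The MOOSE planner learns such programs by regressing goal atoms through optimal plans. Its completeness theorem assumes that goal atoms are achieved independently by subplans of length at most $k$, and the known bound on its training set exceeds $k^{Nk}$, where $N$ is the action arity. We lower this bound and weaken the assumption. For every fixed STRIPS domain of arity at most $N$, with $N\ge2$, we show that $2^{O(k)}(k^{N-1}/\ln^N k)^k$ training problems suffice, once two small defects in the execution procedure are repaired. If regression steps are stored separately and linked at run time, the same number suffices for goal-independent problems whose subplans have *arbitrary length* but *width* at most $k$. These include delivery on strongly connected road networks. For every $N\ge 2$ we construct a domain that attains the bound up to a factor $2^{O(k)}$, and in which even hand-written MOOSE programs need that many rules. For optimal planning, when training uses all optimal subplans, we replace the earlier independence assumptions by a weaker condition that is necessary and sufficient for learned MOOSE rules.

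## 1 Introduction

Generalised planning (GP) invests effort in a few training problems in order to obtain a program that solves all related problems cheaply. Two questions decide what can be guaranteed of such a method: which families of problems does a finite training set cover, and how large must that set be?

Chen, Hofmann, Klassen and McIlraith (2025) study these questions for their planner MOOSE, which solves goal atoms one at a time and turns each subplan into first-order rules by goal regression. Their main result (Theorem 17) states that one finite training set covers all problems with *true goal independence* (TGI) whose subplans have length at most $k$. Their Theorem 18 treats optimal planning under the further assumption of *optimal goal independence* (OGI). The proofs enumerate action sequences and give a bound above $k^{Nk}$ for action arity $N$. The authors suggest that this bound may be tight, ask how training data should be generated and selected, and leave domains that need transitive closure to future work. Indeed, the length bound excludes even one package on an arbitrary road network.

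In this paper, we address all three points. Write

$$B_N(k)=\left(\frac{k^{N-1}}{(\ln k)^N}\right)^{k}\qquad(N,k\ge2).$$

Our contributions, all for STRIPS domains, are the following.

- We prove that, for a fixed domain, $2^{O(k)}B_N(k)$ training problems suffice for TGI problems with subplans of length at most $k$. This saves a factor $(\Omega(k\ln^N k))^k$. The set can be generated from the domain or selected from observed failures.
- We remove the length bound for *linked* programs, a recursive form of regression rules. The same number of problems suffices for TGI problems whose subplans have width at most $k$. Width never exceeds length, and is at most 2 for the road networks of Example 1.
- We prove that both bounds are optimal up to a factor $2^{O(k)}$ in the worst case over domains. The lower bound on the number of rules also holds for hand-written MOOSE programs.
- We determine exactly when MOOSE rules learned from finitely many problems, using all optimal subplans, can preserve optimal plans. Neither TGI nor OGI is required.

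Our upper bounds use injective groundings and target each goal atom at most once. Appendix A.4 shows that the original theorems, read literally, also fail without these conventions and without a provision for ties between optimal subplans.

## 2 Planning Background and Notation

**STRIPS Planning.** A *domain* $\mathcal D$ has finite sets of predicates, constants and action schemata. Throughout, $N\ge2$ bounds the number of parameters of a schema. A ground action $a$ has sets of atoms $pre(a)$, $add(a)$ and $del(a)$. It applies in a state $s\supseteq pre(a)$ and leads to $\mathrm{succ}(s,a)=(s\setminus del(a))\cup add(a)$. We remove from $del(a)$ any atom of $add(a)$, which leaves successors unchanged. A predicate is *fluent* if it occurs in some effect, and *static* otherwise.

A *problem* $\langle O,s_0,g\rangle$ consists of a finite set of objects that includes the constants, an initial state, and a set of goal atoms. A *plan* leads from $s_0$ to a state containing $g$, and is *optimal* if it is shortest. A *task* $t=\langle O,s,\gamma\rangle$ is a problem with the single goal atom $\gamma$, and $d(t)$ is its optimal plan length. A task $\langle O',s',\gamma\rangle$ with $O'\subseteq O$ and $s'\subseteq s$ is a *restriction* of $t$. Since preconditions are positive, a plan for a restriction is a plan for $t$.

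A *renaming* is an injective map on objects that fixes the constants. Renamings commute with successors and with regression.

**Goal Regression.** A set of atoms $S$ is *regressable* over $a$ if $a$ adds some atom of $S$ and deletes none. Then $\mathrm{regr}(S,a)=(S\setminus add(a))\cup pre(a)$. For an optimal plan $\alpha=a_1,\dots,a_\ell$ of a task with goal $\gamma$, put

$$S_\ell=\{\gamma\},\qquad S_{i-1}=\mathrm{regr}(S_i,a_i),$$

and let $F_i$ be the set of fluent atoms in $S_i$. These sets are always defined (Lemma 13).

**Definition 1 (Width).** The *width* of $\alpha$ is the least $k$ such that, for each $i<\ell$, the preconditions of at most $k$ of the steps $a_{i+1},\dots,a_\ell$ together contain $F_i$.

Width is at most $\ell$ and at most $\max_i|F_i|$.

**Example 1 (Road Networks).** A robot of unlimited capacity has the following schemata.

| Schema | $pre$ | $add$ | $del$ |
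|---|---|---|---|
| $move(x,y)$ | $robot(x),road(x,y)$ | $robot(y)$ | $robot(x)$ |
| $load(p,x)$ | $robot(x),at(p,x)$ | $in(p)$ | $at(p,x)$ |
| $unload(p,x)$ | $robot(x),in(p)$ | $at(p,x)$ | $in(p)$ |

The road graph is strongly connected. The robot and each package start at one location, and the goal gives each package at most one destination. An optimal plan for one package can be arbitrarily long. However, each $F_i$ with $i<\ell$ has the form $\{robot(x),at(p,y)\}$ or $\{robot(x),in(p)\}$, so the width is at most 2.

**Greedy Runs.** A *greedy run* on a problem orders the goal atoms. For each atom $\gamma$ in turn, it applies an optimal plan for $\langle O,s,\gamma\rangle$, where $s$ is the current state. The tasks met in greedy runs are the *stages* of the problem, and their optimal plans are its *subplans*.

### Problem Statement: Generalised Planning

Given a class of problems, we seek a small training set whose synthesised program is *sound and complete* for the class. This means that execution returns a plan on each solvable member and reports failure on the others, however ties are resolved.

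## 3 Generalised Planning via Flat and Linked Regression

We use two kinds of programs. The first is the kind that MOOSE learns, where a rule stores a whole plan suffix. The second stores single regression steps. Both are kept up to renaming, which amounts to lifting objects to variables. A *copy in $O$* is an image under a renaming into $O$.

**Definition 2 (Flat Program).** A *flat program* is a finite set of *rules* $(S,\gamma,\alpha)$. It *offers* $\alpha'$ for a task $\langle O,s,\gamma'\rangle$ if some rule has a copy $(S',\gamma',\alpha')$ in $O$ with $S'\subseteq s$.

**Definition 3 (Linked Program).** A *linked program* is a finite set of *links* $(F',a,F)$. It *offers* $a_1,\dots,a_\ell$ for $\langle O,s,\gamma\rangle$ if there are copies in $O$ of links

$$(F_0,a_1,F_1),\ (F_1,a_2,F_2),\ \dots,\ (F_{\ell-1},a_\ell,F_\ell)$$

such that $F_0\subseteq s$, $F_\ell=\{\gamma\}$, and $s$ contains the static preconditions of every $a_i$.

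A link may be used many times in one chain. In Example 1, the link

$$\big(\{robot(x),in(p)\},\ move(x,y),\ \{robot(y),in(p)\}\big)$$

carries a package along a path of any length.

### 3.1 Synthesising Programs

**Algorithm 1 (Synthesis).** For each training problem and each of at most $n_p$ goal orderings, follow a greedy run using an optimal planner, and skip unsolvable stages. From each subplan $a_1,\dots,a_\ell$ with goal $\gamma$, and for $i=1,\dots,\ell$, store

- the rule $(S_{i-1},\gamma,(a_i,\dots,a_\ell))$ for a flat program, or
- the link $(F_{i-1},a_i,F_i)$ for a linked program.

The flat case is the synthesis procedure of Chen et al. (2025). We call synthesis *exhaustive* if it extracts from every optimal plan of each stage that it meets.

### 3.2 Satisficing Planning

**Algorithm 2 (Instantiation).** Set $s\gets s_0$ and $U\gets g$. While $g\not\subseteq s$:

1. Choose a shortest sequence among those offered for the tasks $\langle O,s,\gamma\rangle$ with $\gamma\in U\setminus s$. Report failure if there is none.
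2. Apply the sequence to $s$ and remove its target $\gamma$ from $U$.

Return the concatenation of the chosen sequences.

For flat programs this is the execution procedure of MOOSE with two changes: groundings are injective, and $U$ prevents an atom from being targeted twice.

**Proposition 4.** *Every sequence that a synthesised program offers for a task is a plan for that task. For a fixed synthesised program, Algorithm 2 runs in polynomial time and returns only valid plans.*

### 3.3 Optimal Planning

A program *permits* an action in $s$ if that action begins a sequence offered for some $\langle O,s,\gamma\rangle$ with $\gamma\in g\setminus s$. It *preserves optimality* on a problem if allowing only permitted actions leaves the optimal plan length unchanged.

For flat programs, this is the axiom encoding of Chen et al. with inequalities added. Linked programs are encoded by recursive PDDL axioms (Thiébaux, Hoffmann and Nebel 2005). For a list of atoms $F$, introduce a derived atom $want_F$ whose predicate records the predicates in $F$ and whose arguments are those of $F$. Derive $want_{\{\gamma\}}$ for each unachieved goal $\gamma$. For each lifted link $(F',a,F)$ and each way of listing its two sets, add

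$$want_{F'}\leftarrow want_F\wedge\varphi,\qquad permit_a\leftarrow want_F\wedge\varphi\wedge\textstyle\bigwedge F'.$$

Here $\varphi$ states the static preconditions of $a$, and that the variables denote distinct non-constant objects.

## 4 Soundness and Completeness Conditions

This section states our results, which Table 1 compares with the earlier ones. All proofs are in Appendix A.

| Setting | Program | Assumption | Training bound |
|---|---|---|---|
| Satisficing, Chen et al. | flat | $\mathrm{TGI}_k$ | $2^{O(k)}k^{Nk}$ |
| Satisficing, Theorems 9 and 11 | flat | $\mathrm{TGI}_k$ | $2^{O(k)}B_N(k)$, tight |
| Satisficing, Theorems 9 and 11 | linked | $\mathrm{wTGI}_k$ | $2^{O(k)}B_N(k)$, tight |
| Optimal, Chen et al. | flat | $\mathrm{TGI}_k$ and OGI | $2^{O(k)}k^{Nk}$ |
| Optimal, Theorem 12 | flat / linked | $\mathrm{IGI}_k$ / $\mathrm{wIGI}_k$ | $2^{O(k)}B_N(k)$ |

*Table 1: Bounds for a fixed domain. Tightness is up to $2^{O(k)}$ in the worst case over domains. The last row uses exhaustive synthesis.*

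**Goal Independence.** TGI, its length-bounded form and OGI are due to Chen et al. We add a width-bounded form.

**Definition 5 (True and Optimal Goal Independence).** A problem exhibits *TGI* if it is unsolvable, or if every greedy run meets only solvable stages and ends in a goal state. It exhibits $\mathrm{TGI}_k$ (resp. $\mathrm{wTGI}_k$) if, in addition, all its subplans have length (resp. width) at most $k$. It exhibits *OGI* if it is unsolvable or some greedy run yields an optimal plan.

OGI requires one subplan to finish before the next begins. The next notion lets a plan switch between goals at every step.

**Definition 6 (Interleaved Goal Independence).** An action $a$ taken in state $s$ is *directed with length (resp. width) $k$* if, for some $\gamma\in g\setminus s$, some restriction of $\langle O,s,\gamma\rangle$ has an optimal plan that begins with $a$ and has length (resp. width) at most $k$. A problem exhibits $\mathrm{IGI}_k$ (resp. $\mathrm{wIGI}_k$) if it is unsolvable or has an optimal plan in which every step is directed in this sense.

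**Proposition 7.**

1. *$\mathrm{TGI}_k$ implies $\mathrm{wTGI}_k$.*
2. *Under OGI, $\mathrm{TGI}_k$ implies $\mathrm{IGI}_k$, and $\mathrm{wTGI}_k$ implies $\mathrm{wIGI}_k$.*
3. *All problems of Example 1 exhibit $\mathrm{wTGI}_2$ and $\mathrm{wIGI}_2$. Some do not exhibit OGI, and for no $k$ do they all exhibit $\mathrm{TGI}_k$.*

**Counting up to Equivalence.** Whether a rule applies does not depend on the order in which its actions are listed. Accordingly, let the *signature* of a nonempty optimal plan $\alpha$ be $(O_\alpha,S_0,\gamma,a_1,|\alpha|)$, where $O_\alpha$ consists of the constants and the objects of $\alpha$. Rules whose plans have the same signature up to renaming make offers for the same tasks, with the same lengths and first actions.

**Proposition 8.** *For every domain there is a constant $c$ such that, for all $k\ge2$ and up to renaming, optimal plans of tasks have at most $c^kB_N(k)$ signatures of length at most $k$, and those of width at most $k$ yield at most $c^kB_N(k)$ links.*

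In what follows, $c$ is this constant.

**Soundness and Completeness.** We can now state the main theorem.

**Theorem 9 (Satisficing planning).** *Let $\mathcal D$ be a STRIPS domain and $k\ge2$. With Algorithms 1 and 2, the following hold.*

1. *For every deterministic optimal planner, there is a set of at most $c^kB_N(k)$ training tasks, each exhibiting $\mathrm{wTGI}_k$, whose linked program is sound and complete for all $\mathrm{wTGI}_k$ problems of $\mathcal D$.*
2. *There is a set of at most $c^kB_N(k)$ training tasks, each exhibiting $\mathrm{TGI}_k$, whose flat program is sound and complete for all $\mathrm{TGI}_k$ problems of $\mathcal D$. This set works for every optimal planner and is computable from $\mathcal D$ and $k$. Each of its tasks has at most $Nk$ non-constant objects.*

Training tasks can also be selected from the problems that actually arise, without knowing $k$.

**Theorem 10 (Selecting training data).** *Start with the empty linked (resp. flat) program, and run Algorithm 2 on any sequence of solvable $\mathrm{wTGI}_k$ (resp. $\mathrm{TGI}_k$) problems, where $k\ge2$. After each failure, replaying the run with an optimal planner finds a stage with $1\le d<\infty$ for which no optimal plan is offered. If the program is trained on that stage each time, then at most $c^kB_N(k)$ failures occur.*

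**Tightness.** A *general MOOSE program* is a finite set of rules, each with a state condition, a goal condition, an action sequence over variables, and a precedence. The two conditions are sets of atoms. A grounding maps the state condition into $s$ and the goal condition into $g\setminus s$, and need not be injective. Execution fires any grounding of a rule of least precedence among the rules that have one. We also let each rule carry any set of inequalities between its variables, so both grounding conventions are covered.

**Theorem 11 (Lower bound).** *For every $N\ge2$, there are a domain $\mathcal D_N$ with seven schemata of arity at most $N$ and a constant $c'>0$ such that the following hold for all large $k$. Let $\mathcal T_k$ be the class of tasks of $\mathcal D_N$ with goal $done$ and a plan of length at most $k$. These tasks exhibit $\mathrm{TGI}_k$, $\mathrm{wTGI}_k$ and OGI.*

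1. *A synthesised flat or linked program that is complete for $\mathcal T_k$, or preserves optimality on it, has at least $c'^kB_N(k)$ rules or links. If one plan is used per stage, its training set has at least $c'^kB_N(k)/n_p$ problems.*
2. *A general MOOSE program that solves all of $\mathcal T_k$ under every choice of groundings has at least $c'^kB_N(k)$ rules.*

Our last theorem concerns optimal planning.

**Theorem 12 (Optimal planning).** *Let $\mathcal D$ be a STRIPS domain and $k\ge2$.*

1. *With exhaustive synthesis, there is a set of at most $c^kB_N(k)$ training tasks whose linked (resp. flat) program preserves optimality on every $\mathrm{wIGI}_k$ (resp. $\mathrm{IGI}_k$) problem.*
2. *If a synthesised flat program whose rules have length at most $k$ preserves optimality on a problem, then that problem exhibits $\mathrm{IGI}_k$.*

*Hence, with exhaustive synthesis, some finite training set yields a flat program that preserves optimality on a class if and only if there is a $k$ for which all its problems exhibit $\mathrm{IGI}_k$.*

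## 5 Related Work, Discussion and Conclusion

The closest work is that of Chen et al. (2025), from whom we take flat rules, TGI, OGI and the strategy of covering finitely many tasks up to renaming. Chen et al. (2026) carry the covering argument over to nondeterministic actions and retain a bound on the horizon. We stay with deterministic actions, determine the worst-case size of the cover, and replace the horizon by width.

Reusing generalised plan suffixes goes back to Fikes, Hart and Nilsson (1972). Learning recursive rules from explained examples is the idea behind BAGGER2 (Shavlik 1990), and links apply it to regression. Mao et al. (2023) compile backward search with bounded goal sets into relational networks whose depth grows with the horizon. Our width is close to their goal-set size, except that it ignores static atoms and counts steps. It differs from their serialised width and from that of Lipovetzky and Geffner (2012). Tractability under width restrictions is known from these works, and our contribution here is the training guarantee and its tight size.

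Tadepalli (1991) and Khardon (1999) give distributional guarantees for learning macros and rule-based strategies. Our guarantees hold for every problem of a class. Training on failures is a standard device, recently used for policies by Drexler et al. (2026), and Theorem 10 bounds the number of failures. Two ingredients of our proofs have classical origins. Lemma 14 extends, up to exponential factors, the count of graphs by number of edges due to Lupanov (1960). The decoys in Theorem 11 treat a rule body as a database, following Chandra and Merlin (1977).

In conclusion, $B_N(k)$ is the worst-case amount of training data that these programs need for satisficing planning under TGI, up to a factor $2^{O(k)}$, whether $k$ bounds length or width. The lower bound concerns the stated program formats, since a planner that searches the domain directly needs no training. For linked programs we bound the number of training tasks but not their size. We report no experiments, and extensions to numeric and nondeterministic planning remain open.

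## A Proofs of Theorems

### A.1 Regression and Counting Proofs

**Lemma 13.**

1. *If $S$ is regressable over $a$ and $\mathrm{regr}(S,a)\subseteq s$, then $a$ applies in $s$ and $S\subseteq\mathrm{succ}(s,a)$.*
2. *Let $a_1,\dots,a_\ell$, with $\ell\ge1$, be an optimal plan for a task, visiting states $s_0,\dots,s_\ell$. Then every $S_i$ is defined and $S_i\subseteq s_i$. Moreover, $\gamma\in add(a_\ell)$, and $S_i\subseteq\bigcup_{j>i}pre(a_j)$ for $i<\ell$.*

*Proof.* Part 1 is immediate from the definitions. For part 2 we use downward induction from $S_\ell\subseteq s_\ell$. Suppose that $S_i,\dots,S_\ell$ are defined and $S_i\subseteq s_i$. No atom of $del(a_i)$ lies in $s_i$, so none lies in $S_i$. If $a_i$ added no atom of $S_i$, then $S_i\subseteq s_{i-1}$, and by part 1 the plan would stay valid without $a_i$. This contradicts optimality. So $S_{i-1}$ is defined, and it lies in $s_{i-1}$. The case $i=\ell$ gives $\gamma\in add(a_\ell)$ and $S_{\ell-1}=pre(a_\ell)$, from which the last claim follows. ∎

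An *item* is a label from a fixed finite set together with a tuple of at most $N$ objects.

**Lemma 14.** *Up to renaming, there are at most $2^{O(k)}B_N(k)$ sets of at most $k$ items, for $k\ge2$.*

*Proof.* Move constants, repetitions and the tuple length into the label. We may then assume that there are $b$ labels, each taking a fixed number of distinct non-constant objects.

Call an object *lonely* if it shares no item with another object. Consider the items that have no object or have a lonely object. They are determined up to renaming by listing their labels, grouped by object, with one bit per label to mark the start of a group. There are at most $(2b+1)^k$ such lists.

Suppose that $j\le k$ items remain, on $m\le Nj$ objects. The case $j\le1$ contributes a constant, so let $j\ge2$. Join two objects when they share an item. This graph has no isolated vertex, so it has a spanning forest with at least $m/2$ edges. Assign each forest edge to an item containing both its ends. An item receives at most $N-1$ edges. Keep one edge from each item that received any. The result is a forest whose $q\ge m/(2N)$ edges are assigned to distinct items.

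There are at most $4^m$ forests on $m$ vertices up to isomorphism. Rename the objects to $1,\dots,m$ so that our forest is a fixed representative. For each of its edges there are at most $bN^2m^{N-2}$ choices of item. The other $j-q$ items form a set, for which there are at most $(bm^N)^{j-q}/(j-q)!$ choices. Since $q\le m$,

$$\frac1{(j-q)!}=\binom jq\frac{q!}{j!}\le\frac{2^jm^q}{j!}.$$

The count for given $j$ and $m$ is therefore at most

$$4^m(2bN^2)^j\;\frac{m^{Nj-m/(2N)}}{j!}.\tag{1}$$

We claim that $m^{Nj-m/(2N)}\le(4N^2j/\ln j)^{Nj}$. Write $m=uj/\ln j$. The claim is clear if $u\le1$. Otherwise $m\ge\sqrt j$, so $m\ln m\ge uj/2$ and

$$m^{Nj-m/(2N)}\le\Big(\frac j{\ln j}\cdot u\,e^{-u/(4N^2)}\Big)^{Nj}\le\Big(\frac{4N^2j}{\ln j}\Big)^{Nj}.$$

Let $\beta(j)=j^{N-1}/(\ln j)^N$. Using $j!\ge(j/e)^j$ and $m\le Nj$, we find that (1) is at most $(c_1\beta(j))^j$ for a constant $c_1$. The function $\beta$ is positive and eventually increasing. Hence some constant $c_2$ satisfies $\max(1,c_1\beta(j))\le c_2\beta(k)$ whenever $2\le j\le k$. So (1) is at most $c_2^kB_N(k)$. Summing over $j$ and $m$ costs a polynomial factor. ∎

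*Proof of Proposition 8.* Encode a step as an item whose tuple is its argument list. The label gives the schema, marks some of its preconditions and add effects, and holds one flag.

For a signature, take all steps. Mark the preconditions that lie in $S_0$, mark $\gamma$ among the add effects of the last step, and flag the first step. By Lemma 13, this *unordered* set of at most $k$ items, together with the length, determines the signature.

A link $(F_{i-1},a_i,F_i)$ is determined by $a_i$ and $F_i$. If $i<\ell$, take the flagged step $a_i$ and at most $k$ steps covering $F_i$, and mark the preconditions of the latter that lie in $F_i$. If $i=\ell$, take the flagged step $a_\ell$ with $\gamma$ marked. At most $k+1$ items are used.

Both counts follow from Lemma 14, because $B_N(k+1)\le2^{O(k)}B_N(k)$. ∎

### A.2 Soundness and Completeness Proofs

*Proof of Proposition 4.* For a flat program, apply Lemma 13(1) along the renamed regression sequence.

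Now let $(F',a,F)$ be a copy of a synthesised link. Then $a$ deletes nothing in $F$, and $F'$ consists of $F\setminus add(a)$ and the fluent preconditions of $a$. So if a state contains $F'$ and the static preconditions of $a$, then $a$ applies and its successor contains $F$. Static atoms never change, and induction along the chain shows that an offered sequence is a plan.

A fixed program has polynomially many copies in $O$. A shortest offer is found by enumeration, or by breadth-first search backwards from $\{\gamma\}$. Algorithm 2 applies at most $|g|$ offers and succeeds only in a goal state. ∎

*Proof of Proposition 7.* Part 1 holds because width is at most length.

For part 2, take a greedy run that yields an optimal plan. Each step begins a suffix of a subplan for some atom $\gamma$. This suffix is optimal from the current state, in which $\gamma$ is therefore false. Its length and width are at most those of the subplan, so the step is directed.

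For part 3, note that a nonempty optimal plan for one package drives to it along a shortest path and loads it, unless it is already held. It then drives along a shortest path to the destination and unloads it. No other package is affected. This gives $\mathrm{wTGI}_2$, while long paths rule out $\mathrm{TGI}_k$. Suppose two packages at the robot's location must both cross one two-way road. This takes 5 actions, but greedy runs take 7, so OGI fails.

For $\mathrm{wIGI}_2$, take an optimal plan. Keep the first load and last unload of each package whose goal is initially false, and delete all other loads and unloads. The result is still a plan, and hence optimal. It therefore follows shortest paths up to and between these actions, and stops after the last one. Each of its steps begins an optimal plan for the next package to be handled, and that plan has width at most 2. ∎

**Lemma 15.** *If Algorithm 2 with a synthesised program fails on a solvable TGI problem, then some stage $t$ with $1\le d(t)<\infty$ is offered no optimal plan. Such a stage can be found by replaying the run with an optimal planner.*

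*Proof.* No atom is targeted twice. So, as long as the chosen sequences are optimal for their tasks, they form the beginning of a greedy run.

If some chosen sequence is not optimal, consider the first one. Its task is a stage. As a shortest offer was chosen, no optimal plan is offered for it.

Otherwise consider the state $s\not\supseteq g$ at failure. If $U\subseteq s$, the greedy run could be finished with empty plans and would end in $s$, contradicting TGI. So there is some $\gamma\in U\setminus s$. The task $\langle O,s,\gamma\rangle$ is a stage, it is solvable by TGI, and nothing is offered for it. ∎

*Proof of Theorem 10.* Let $t$ be the stage given by Lemma 15, and let $\alpha$ be the planner's plan for it.

In the linked case, $\alpha$ has width at most $k$. The initial state of $t$ contains $F_0$ and all static preconditions of $\alpha$. Also $F_\ell=\{\gamma\}$, since $\gamma$ is an add effect. If the program contained all links of $\alpha$, it would therefore offer $\alpha$. So training adds a new link from a plan of width at most $k$.

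In the flat case, $\alpha$ has length at most $k$. If an earlier training plan had the same signature up to renaming, the program would offer a plan of length $d(t)$. So the signature is new.

Proposition 8 bounds the number of such events in both cases. ∎

*Proof of Theorem 9.* Soundness is Proposition 4.

For part 1, start with the empty program. While some run fails on some solvable $\mathrm{wTGI}_k$ problem, train as in Theorem 10. This stops after at most $c^kB_N(k)$ tasks, with a complete program. Each selected task is a solvable stage of a $\mathrm{wTGI}_k$ problem, so it exhibits $\mathrm{wTGI}_k$. As the planner is deterministic, Algorithm 1 reproduces the program from these tasks.

For part 2, call a task $t$ *critical* if $1\le d(t)\le k$ and every proper restriction $t'$ has $d(t')>d(t)$. Let $\alpha$ be any optimal plan for a critical task $t$. By Lemma 13, $\langle O_\alpha,S_0,\gamma\rangle$ is a restriction of $t$ that $\alpha$ solves. Hence

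$$t=\langle O_\alpha,S_0,\gamma\rangle.\tag{2}$$

So $t$ has at most $Nk$ non-constant objects and is determined by a signature. Train on one critical task from each renaming class. This set can be computed by enumeration, and it has at most $c^kB_N(k)$ members, all exhibiting $\mathrm{TGI}_k$.

Now let $t$ be any task with $1\le d(t)\le k$. Among its restrictions with optimal length $d(t)$, choose a minimal one, $t^*$. Then $t^*$ is critical, so a renamed version of it is a training task. By (2), whichever optimal plan was returned for that task, its full-length rule has a copy with exactly the objects, state and goal of $t^*$. This copy offers a plan of length $d(t)$ for $t$. Lemma 15 now rules out failure. ∎

*Proof of Theorem 12.* For part 1, consider each link of an optimal plan of width at most $k$, or each signature of length at most $k$, up to renaming. Choose one task that has an optimal plan with that link or signature. Proposition 8 bounds the number of tasks, and exhaustive synthesis extracts from all these plans.

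Let $a$ be directed in $s$, as witnessed by a plan $\alpha$ for a restriction of $\langle O,s,\gamma\rangle$. The linked program contains all links of $\alpha$ and so offers $\alpha$. The flat program contains a rule with the signature of $\alpha$ and so offers a sequence beginning with $a$. An offer for a restriction is also an offer for the full task. Thus every directed step is permitted, and an optimal plan survives. Pruning creates no new plans.

For part 2, let $a$ be permitted through a copy $(S,\gamma,\alpha)$ of a rule. The rule came from a suffix of an optimal training plan. That suffix is optimal from the state where it began, and hence also for the restriction to its own objects and regressed condition. After renaming, $\alpha$ is optimal for $\langle O_\alpha,S,\gamma\rangle$, which is a restriction of $\langle O,s,\gamma\rangle$. So every permitted step is directed with length $k$, and a surviving optimal plan witnesses $\mathrm{IGI}_k$. ∎

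### A.3 Lower Bound Proof

We construct many tasks in which the first action is irreversible and every plan needs all of a large set of atoms. We then show that one rule can serve only one of these tasks.

**The Domain.** The domain $\mathcal D_N$ has no constants. Below, $\sigma\in\{0,1\}$, the tuple $\vec z$ has $N-2$ variables, and $on(\ast)$ abbreviates $on(v)$ for all parameters $v$.

| Schema | $pre$ | $add$ | $del$ |
|---|---|---|---|
| $start(x)$ | $ready,first(x)$ | $root(x),cur(x),on(x)$ | $ready,first(x)$ |
| $walk(x,y)$ | $cur(x),next(x,y)$ | $cur(y),on(y)$ | $cur(x),next(x,y)$ |
| $leaf_\sigma(y,x,\vec z)$ | $L(y,x,\vec z),on(\ast)$ | $t_\sigma(x)$ | $L(y,x,\vec z)$ |
| $join_\sigma(y,x,\vec z)$ | $E(y,x,\vec z),t_0(y),t_1(y),on(\ast)$ | $t_\sigma(x)$ | $E(y,x,\vec z),t_0(y),t_1(y)$ |
| $finish(x)$ | $root(x),t_0(x),t_1(x)$ | $done$ | none |

All predicates are fluent. We call $t_0(x)$ and $t_1(x)$ the *tokens on $x$*.

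A *piece* is a finite set of objects with a set of $first$, $next$, $E$ and $L$ atoms over them. Its task has these atoms and $ready$ as initial state, and $done$ as goal. The piece is *good* if this task is solvable, and *bad* otherwise. A *homomorphism* of pieces is a map on objects that sends atoms to atoms.

Every plan for a piece begins with some $start(x_1)$ and contains no other $start$. Its $walk$ actions follow a $next$-walk $x_1,\dots,x_r$, and all arguments of all its actions lie on this walk. In particular, a plan for a disjoint union of pieces is a plan for the piece in which it starts.

**The Hard Tasks.** Let $K\ge3$ be odd and $h=\lfloor\log_2K\rfloor$. Consider the binary tree on nodes $1,\dots,K$ in which node $i$ has parent $\lfloor i/2\rfloor$ and depth $\lfloor\log_2i\rfloor$. Each node has zero or two children. Partition the objects $1,\dots,m$ into $V_0=\{1\}$ and $V_1,\dots,V_h$, where

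$$|V_j|=\lceil2^j/h\rceil+32h\qquad(1\le j\le h).$$

Thus $m=\Theta(K/\ln K)$.

A *labelling* sets $\lambda(1)=1$ and then makes two choices for each node $i=2,\dots,K$ in turn. If $i$ has depth $j$, it chooses

- an object $\lambda(i)\in V_j$ that has been used fewer than $4h$ times so far, such that the pair $(\lambda(i),\lambda(\lfloor i/2\rfloor))$ is new, and
- any tuple $\vec z_i\in\{1,\dots,m\}^{N-2}$.

Node $i$ contributes an atom with arguments $(\lambda(i),\lambda(\lfloor i/2\rfloor),\vec z_i)$. Its predicate is $L$ if $i$ is a leaf, and $E$ otherwise. These $K-1$ atoms are distinct. Let $\mathcal G$ be the family of atom sets that arise from labellings. For $G\in\mathcal G$, define the piece

$$X_G=G\cup\{first(1),next(1,2),\dots,next(m-1,m)\}.$$

**Lemma 16.** *Each $X_G$ has a plan of length $K+m$. If $K$ is the largest odd number with $K+m\le k$, then $|\mathcal G|\ge c'^kB_N(k)$ for all large $k$, where $c'>0$ depends only on $N$.*

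*Proof.* Apply $start(1)$ and walk to $m$. Process the nodes $2,\dots,K$ in post-order, applying the $leaf$ or $join$ action for the atom of node $i$ with $\sigma=i\bmod2$. End with $finish(1)$. The two children of a node $i$ of depth $j$ put both tokens on $\lambda(i)$. The proper descendants of $i$ delete tokens only on sets $V_{j'}$ with $j'>j$. So both tokens are present when $i$ needs them. The plan is valid and has length $K+m$.

We next count the choices of $\lambda(i)$ at depth $j$. At most $2^j/(4h)\le|V_j|/4$ objects have been used $4h$ times. The label of the parent is used by at most $4h$ nodes, so the condition on pairs excludes at most $8h\le|V_j|/4$ objects. At least $|V_j|/2\ge i/(4h)$ choices remain.

Conversely, each object is the second argument of at most $8h$ atoms of $G$. Recovering a labelling from $G$ node by node therefore involves at most $8h$ choices per node. Hence

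$$|\mathcal G|\ge K!\left(\frac{m^{N-2}}{32h^2}\right)^{K-1},$$

which gives

$$\ln|\mathcal G|\ge(N-1)K\ln K-NK\ln\ln K-O(K).$$

By maximality, $K=k-O(k/\ln k)$, so $K\ln K\ge k\ln k-O(k)$. It follows that $\ln|\mathcal G|\ge\ln B_N(k)-O(k)$. ∎

**Lemma 17.** *A good piece has a homomorphism into $X_G$ for at most one $G\in\mathcal G$.*

*Proof.* We first show that every plan for $X_G$ consumes every atom of $G$. Say that an atom of $G$ has *level* $j$ if its first argument is in $V_j$, and let $n_j$ be the number of such atoms. For $j<h$, exactly $n_{j+1}/2$ of them are $E$ atoms. A token on $V_{j-1}$ is added only by an action that consumes an atom of level $j$. Such an action adds one token, and consumed atoms never return.

The action $finish(1)$ needs two tokens on $V_0$, so both atoms of level 1 are consumed. Suppose that all atoms of level $j<h$ are consumed. The corresponding $join$ actions use up $n_{j+1}$ tokens on $V_j$. There are no tokens initially, so at least $n_{j+1}$ are added on $V_j$. Hence all atoms of level $j+1$ are consumed, which completes the induction.

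Now let $Q$ be good. Fix a plan for $Q$, with walk $x_1,\dots,x_r$. Any homomorphism from $Q$ into any $X_G$ sends $x_1$ to 1, because of $first$, and then sends $x_i$ to $i$, because of $next$. So it is injective on the objects of the plan, and renaming each $x_i$ to $i$ gives a plan for $X_G$. By the first part, $G$ is exactly the set of $E$ and $L$ preconditions of this renamed plan. That set depends only on the plan we fixed. ∎

*Proof of Theorem 11.* Choose $K$ as in Lemma 16.

For part 1, the program must offer a plan for the task of each $X_G$. The rule used, or the first link used, begins with $start$. Its condition ($S$ or $F'$) has a copy inside $X_G\cup\{ready\}$. As there are no static predicates, the offered plan is valid from that copy alone. The condition without $ready$ is therefore a good piece with a homomorphism into $X_G$. By Lemma 17, distinct sets $G$ need distinct rules or links that begin with $start$.

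The atom $ready$ is never added, so one greedy run on any training problem contains at most one $start$. With one plan per stage, each training problem thus contributes at most $n_p$ rules or links that begin with $start$.

For part 2, let $v$ be the largest number of variables in a rule. Let $\Delta$ be a disjoint union of $v+1$ copies of every bad piece with at most $v$ objects, taken up to isomorphism. For $G\in\mathcal G$, the task of the disjoint union $X_G\sqcup\Delta$ lies in $\mathcal T_k$.

Let $r$ be a rule that fires first on this task, with grounding $f$. As execution succeeds, the first action of $r$ is $start(x)$ for a variable $x$ that $f$ sends into $X_G$. Regard the variables of $r$ and its state condition without $ready$ as a piece. Let $Q$ be the connected component of $x$, where two variables are adjacent if they share an atom. Then $Q$ depends only on $r$, and by connectedness $f$ maps $Q$ homomorphically into $X_G$.

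Suppose that $Q$ is bad. Some copy of $Q$ in $\Delta$ is disjoint from the image of $f$. Send the variables of $Q$ isomorphically to that copy, and leave $f$ unchanged elsewhere. The state condition and all inequalities still hold. So does the goal condition, which can contain only $done$. The precedence of $r$ is unchanged, so execution may fire this grounding. It then starts in a bad piece and cannot reach the goal, a contradiction.

Hence $Q$ is good, and by Lemma 17 the rule $r$ determines $G$. The program has at least $|\mathcal G|$ rules. ∎

### A.4 Why the Conventions Are Needed

The following examples concern the unmodified algorithms of Chen et al. (2025).

**Example 2 (Non-injective groundings).** Let $a(x)$ require and delete $p(x)$, and add $q$. Let $b(y)$ require $q$ and $p(y)$, and add $\gamma$. The task with state $\{p(1),p(2)\}$ and goal $\gamma$ exhibits $\mathrm{TGI}_2$. The only learnable rule that applies has condition $\{p(x),p(y)\}$ and actions $a(x),b(y)$. Its grounding with $x=y$ is not executable.

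**Example 3 (Targeting a goal twice).** Let $a_1$ add $g_1$ and delete $g_2$, let $a_2$ add $g_2$ and delete $g_1$, and let $b$ add $r$, all without preconditions. Let $b'$ require $r$ and add $g_1,g_2,g_3$. From the empty state, the goals $\{g_1\}$, $\{g_2\}$ and $\{g_1,g_2,g_3\}$ give three $\mathrm{TGI}_2$ problems. Solving the first two requires the one-step rules for $a_1$ and $a_2$. On the third, these rules take precedence over the two-step rule for $g_3$, and execution cycles.

**Example 4 (Ties between optimal subplans).** Let $a$ add $g_1$, let $a'$ add $g_1$ and $r$, and let $b$ add $r$, all without preconditions. Let $b'$ require $r$ and add $g_2$. The problem with empty initial state and goal $\{g_1,g_2\}$ exhibits $\mathrm{TGI}_2$ and OGI, and its only optimal plan is $a',b'$. An optimal planner that prefers $a$ and $b$ to $a'$ never uses $a'$ for a single goal atom. With that planner, $a'$ is pruned whatever the training set.

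The proof of Theorem 9(2) needs non-injective groundings to be excluded only so that every offer is a plan. It needs $U$ only so that no atom is targeted twice. The improved bound therefore also holds for the unmodified algorithms on $\mathrm{TGI}_k$ problems where every grounding yields a plan for its goal atom and achieved goals are never undone.
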